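# The Runtime of Learning Linear Thresholds From Fragmented Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg showed how to learn a linear threshold function over $\mathbf R^d$, under suitable known input distributions, when each example reveals its label and just one input component. His algorithm is an exhaustive search, and its runtime is polynomial only for fixed $d$. We show that polynomial sample complexity is not enough to remove this limitation.

Suppose that functions differing by more than the target error produce examples whose distributions are at variation distance at least $\gamma$. For fixed $d$ and $\eta>0$, exhaustive search takes time $O(\gamma^{-(d+2+\eta)})$, given access to the input distribution and its conditional probabilities. For $d\ge4$, with the distribution supplied as part of the input, we prove that time $O(\gamma^{-(d-2-\eta)})$ would refute the randomized Strong Exponential Time Hypothesis. This holds for every fixed error below $1/2$, even if the hypothesis need not be a threshold function.

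With no complexity assumption, we construct in each dimension $d\ge3$ a single distribution with sample complexity polynomial in $d/\epsilon$, for which a statistical query learner with tolerance $\tau$ needs $\tau^2\epsilon^{-\Omega(d)}$ queries when $\epsilon$ is small. Over the boolean domain, we show that learning is NP-hard under randomized reductions, for explicitly listed distributions with polynomial sample complexity.

## 1 Introduction

A *linear threshold function*, or *halfspace*, labels $x\in\mathbf R^d$ with 1 if $w\cdot x+b>0$ and with 0 otherwise. When the learner sees complete input vectors, having enough data is all that matters, because linear programming finds a consistent hypothesis. We study *fragmented* data, in which an example shows the label and only one component of the input. We prove that such data can pin down the target function while leaving the learner with no substantially better way of finding it than to try every candidate.

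This section describes the results, fixes the model and gives the upper bound against which we compare. Section 2 shows how the joint distribution of the inputs can restrict the learner to seeing label counts of prescribed groups of points. Section 3 uses this to prove the lower bounds in fixed dimension. Section 4 treats binary inputs, and section 5 lists what remains open.

### 1.1 Background and Motivation

The setting is the 1-RFA (restricted focus of attention) model of Ben-David and Dichterman [2]. Goldberg [13] studied it for a known joint distribution of inputs. He showed that some distributions make the sample complexity grow arbitrarily fast, and gave sufficient conditions for it to be polynomial. His algorithm lists a cover of the halfspaces and returns a member of least quadratic loss. It succeeds whenever excess quadratic loss is polynomially related to error [13, theorem 21], and its runtime has an exponent linear in $d$. He asked for an improvement, for instance one permitting $d$ to be logarithmic in the PAC parameters.

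We show that at this level of generality the dependence on $d$ is necessary.

1. **The exponent is $d$, up to an additive constant.** For the $(\epsilon,\gamma)$-separating distributions of definition 1, and fixed $d\ge4$ and $\epsilon<1/2$, the best exponent of $1/\gamma$ lies between $d-2$ and $d+2$. The lower bound assumes the randomized Strong Exponential Time Hypothesis (proposition 3 and theorem 10).

2. **The dimension cannot grow.** Assume the randomized Exponential Time Hypothesis, and consider distributions that satisfy the condition of [13, theorem 21] with fixed polynomials independent of $d$. The exponent of $1/\epsilon$ must still grow linearly with $d$ (corollary 11).

3. **For statistical queries no assumption is needed.** Goldberg's algorithm has a statistical query version. For such learners, one fixed distribution in each dimension $d\ge3$ forces a number of queries, or an inverse tolerance, of $\epsilon^{-\Omega(d)}$ for small $\epsilon$. Its sample complexity is polynomial in $d/\epsilon$ (theorem 13).

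4. **The boolean case is NP-hard.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves a fixed error below $1/2$ on a certain family of explicitly listed distributions over $\{0,1\}^d$. Their sample complexity is polynomial (theorem 15).

None of the lower bounds requires the hypothesis to be a halfspace. In each case the sample-size guarantee covers *every* halfspace, including those that the reduction never uses. Securing that guarantee is the main difficulty. Our distributions are specially constructed, and we claim nothing about product distributions or those with small values of the density and variance parameters $M(D)$, $V(D)$ of [13].

### 1.2 Formalization of the Learning Problem

Let $D$ be a known distribution over $\mathbf R^d$ and $F$ an unknown halfspace. Constant functions count as halfspaces. An example is $(i,x_i,F(x))$, where $x\sim D$ and $i$ is independent and uniform in $\{1,\dots,d\}$. Write $\operatorname{dis}(F,G)=\Pr_D(F\ne G)$. An algorithm *learns with error $\epsilon$* if for every $F$, with probability at least $2/3$, it outputs $H$ with $\operatorname{dis}(F,H)\le\epsilon$.

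Our runtime lower bounds concern randomized random-access machines with logarithmic cost. The learner receives a description of $D$. Its hypothesis may be any program that can be evaluated within the learner's time bound.

Put $p_F(i,r)=\Pr(F(x)=1\mid x_i=r)$. The total variation distance between an example of $F$ and an example of $G$ is
$$\operatorname{tv}(F,G)=E\,|p_F-p_G|\le\operatorname{dis}(F,G).$$
For discrete $D$ this is
$$\operatorname{tv}(F,G)=\frac1d\sum_{i=1}^d\sum_r\Big|\sum_{x:\,x_i=r}D(x)\big(F(x)-G(x)\big)\Big|.\tag{1}$$

**Definition 1** *$D$ is $(\epsilon,\gamma)$-separating if all halfspaces $F,G$ with $\operatorname{dis}(F,G)>\epsilon$ satisfy $\operatorname{tv}(F,G)\ge\gamma$.*

If $\operatorname{dis}(F,G)>2\epsilon$, no hypothesis is acceptable for both targets, so learning requires at least $1/(3\operatorname{tv}(F,G))$ examples. Together with proposition 3, this shows that polynomial sample complexity is equivalent to separation with inverse polynomial $\gamma$. Also, the excess quadratic loss of $G$ when the target is $F$ equals $E(p_F-p_G)^2\ge\operatorname{tv}(F,G)^2$ [13, lemma 18].

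Let $s_r$ be the infimum of those $s$ for which $r$-SAT on $n$ variables has a randomized $O(2^{sn})$ algorithm, and let $s_\infty=\lim_r s_r$. The randomized Exponential Time Hypothesis (ETH) implies $s_\infty>0$. The strong form (SETH) states that $s_\infty=1$ [14]. We use two known results.

- The limit $s_\infty$ is unchanged if the formulae are promised to have at most one satisfying assignment (Calabro et al. [5]).
- A randomized polynomial-time algorithm for 3-SAT under that promise implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani [22]).

### 1.3 Related Work on Linear Thresholds and Hardness of Learning

For the uniform distribution on the cube, 1-RFA learning is the approximate Chow parameters problem [6]. O'Donnell and Servedio [18] solved it in polynomial time for fixed accuracy, and De et al. [7] made the dependence on accuracy quasi-polynomial. The latter algorithm rests on separating a halfspace from every distant *bounded function*. Our results show that, for general distributions, separating it from other halfspaces does not suffice for efficient learning.

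Diakonikolas and Pavlou [9] proved that the exact inverse Chow parameters problem is intractable. That result concerns exact parameter values, and does not give hardness of learning from samples. Kou, Wang and Meka [16] study random erasure of components, and learn efficiently given a margin and unlabeled data. Their lower bounds, like those of [13], are on sample size. We know of no earlier gap between sample complexity and runtime for 1-RFA learning of halfspaces.

Our intermediate problem is a form of learning from label proportions. Saket [19] showed that it is NP-hard to find a halfspace matching many prescribed proportions; see also Fish and Reyzin [11]. We need more, since our proportions must identify every halfspace, the dimension is fixed, and the hypothesis is unrestricted. For coarsely observed data, Fotakis et al. [12] use an information-preservation condition similar to definition 1. Their hardness construction does not satisfy it.

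In ordinary PAC learning there are barriers to proving NP-hardness against unrestricted hypotheses [1]. Here a reduction can generate fragmented examples without knowing the target, and then learn something new by evaluating the hypothesis.

Several ingredients are borrowed. The embedding of section 2 develops the two parallel segments of [13, example 2]. Encoding clauses by residues modulo primes goes back to Stockmeyer and Meyer [21]. The variance argument for statistical queries is the one used for parities in [15, 3]. Lemma 14 uses local consistency equations in the style of Sherali and Adams [20], with signed solutions as in Dinur [10].

### 1.4 Technical Preliminaries

The following is Chow's argument [6].

**Fact 2** *If $D$ has finite support and $F,G$ are halfspaces with $\operatorname{dis}(F,G)>0$, then $\operatorname{tv}(F,G)>0$.*

**Proof:** Represent $F$ on the support by an affine function $w\cdot x+b$ that vanishes at no support point. Then $E[(F-G)(w\cdot x+b)]>0$. If $\operatorname{tv}(F,G)$ were zero, $E[F-G]$ and every $E[(F-G)x_i]$ would vanish. □

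Next we give a version of the search in [13] with a good exponent. It uses the standard Scheffé comparison [8] in place of quadratic loss.

**Proposition 3** *If $D$ is $(\epsilon,\gamma)$-separating, then $O(d\gamma^{-2}\log(2/\gamma))$ examples suffice to learn with error $\epsilon$. For fixed $d$ and $\eta>0$, one can learn with $O(\gamma^{-(d+2+\eta)})$ operations, where an operation is an arithmetic step, a draw from $D$, or an evaluation of some $p_H(i,r)$.*

**Proof:** Fix an integer $c\ge1$ and put $\zeta=\gamma/(3\cdot9^c)$. Draw $m=O(d\zeta^{-1}\log\zeta^{-1})$ unlabeled points. Let $\mathcal H$ contain one halfspace for each realizable labeling of them. By [4], with probability $5/6$ some member is within $\zeta$ of the target $F$. Moreover $\log|\mathcal H|=O(d\log\zeta^{-1})$. For fixed $d$ we have $|\mathcal H|=O(m^d)$, and adding the points one at a time constructs $\mathcal H$ in $O(m^{d+2})$ steps, using linear-time linear programming [17].

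To compare $G,H\in\mathcal H$, average the statistic
$$Y=\operatorname{sign}(p_G-p_H)\cdot\big(\text{label}-\tfrac12(p_G+p_H)\big)$$
over the examples. Declare $G$ the winner if the average is positive, and $H$ otherwise. With $O(\zeta^{-2}\log|\mathcal H|)$ examples, all these averages are accurate to within $\zeta$ with probability $5/6$.

We have $EY\ge\frac12\operatorname{tv}(G,H)-\operatorname{tv}(F,G)$. So if $H$ wins, then $\operatorname{tv}(F,H)\le3\operatorname{tv}(F,G)+2\zeta$. Writing $e(H)=\operatorname{tv}(F,H)+\zeta$, and using symmetry, we get $e(\text{winner})\le3e(\text{loser})$.

Divide $\mathcal H$ into groups of size at most $\lceil|\mathcal H|^{1/c}\rceil$. Compare all pairs in each group and keep a member with the most wins. That member beats any other either directly or through one intermediary, so the least value of $e$ grows by a factor of at most 9. After $c$ such stages one hypothesis remains. It has $e\le2\zeta9^c<\gamma$, and hence error at most $\epsilon$.

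Take $c=1$ for the sample bound. For the runtime take $c>d/\eta$, noting that there are $O(|\mathcal H|^{1+1/c})$ comparisons. □

## 2 Joint Distributions that Reveal Only Label Counts

**Definition 4** *A* pool system *$Z$ is a list of $P$ points of $\mathbf Z^{d-1}$, called* entries, *partitioned into nonempty* pools *numbered $0,\dots,J-1$. Repeated points are allowed. The* count *$c_j(f)$ of a halfspace $f$ is the number of entries of pool $j$ that it labels 1. For $0<\kappa\le1$, the system is* $\kappa$-decisive *if all halfspaces $f,g$ satisfy*
$$\sum_j|c_j(f)-c_j(g)|\ge\kappa\cdot\#\{\text{entries on which }f\ne g\}.$$

In particular, if equal counts imply equal labels on all entries, then $Z$ is $(1/P)$-decisive.

For a positive integer $L$, define $D(Z,L)$ as follows. Choose an entry $z$ uniformly, and let $j$ be its pool. Choose a *round* $t\in\{0,\dots,L-1\}$ uniformly. Put $s=j+Jt$ and output
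$$x=(s,\ s+Jz_1,\ \dots,\ s+Jz_{d-1}).$$
The map $(s,z)\mapsto x$ is an invertible linear map. A halfspace $f$ over $\mathbf R^{d-1}$ therefore lifts to a halfspace $\bar f(x)=f(z)$ over $\mathbf R^d$.

**Lemma 5** *Suppose all components of all entries have absolute value at most $B$. An example of $\bar f$ is within variation distance $B/L$ of the following, which depends on $f$ only through its counts. Choose $i$ and $t$ uniformly, choose a pool $j$ with probability proportional to its size $P_j$, and output $(i,\,j+Jt)$ with a label that equals 1 with probability $c_j(f)/P_j$.*

**Proof:** Condition on $i$ and the entry $z$. The label is then fixed, and $x_i=j+J(t+h)$ for an integer $h$ with $|h|\le B$. Shifting $t$ by $h$ changes its distribution by at most $B/L$. □

A general halfspace over $\mathbf R^d$ may depend on $s$ as well as $z$. The next lemma covers these too.

**Lemma 6** *If $Z$ is $\kappa$-decisive and $L\ge8P^3$, then under $D(Z,L)$ all halfspaces $F,G$ over $\mathbf R^d$ satisfy*
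$$\operatorname{tv}(F,G)\ge\frac{\kappa}{2d}\operatorname{dis}(F,G)^2.$$

**Proof:** Let $\alpha=\operatorname{dis}(F,G)>0$, and regard $F,G$ as functions of $(s,z)$. Call round $t$ *clean* if, for every entry $z$, both $F(s,z)$ and $G(s,z)$ are constant for $s\in\{Jt,\dots,Jt+J-1\}$. Each is monotone in $s$, so at most $2P$ rounds are not clean.

In a clean round the entries are labeled by the halfspaces $f_t=F(Jt,\cdot)$ and $g_t=G(Jt,\cdot)$. The value $j+Jt$ of the first component contributes $|c_j(f_t)-c_j(g_t)|/(dPL)$ to (1). Summing over clean rounds gives
$$\operatorname{tv}(F,G)\ge\frac\kappa d\Big(\alpha-\frac{2P}L\Big).$$
This proves the lemma when $\alpha\ge4P/L$.

Otherwise, $\operatorname{tv}(F,G)$ is positive by fact 2, and by (1) it is a multiple of $1/(dPL)$. Thus $\operatorname{tv}(F,G)\ge1/(dPL)\ge8P^2/(dL^2)>\alpha^2/(2d)$. □

## 3 Lower Bounds in Fixed Dimension

We now build a pool system whose counts determine the labeling of every halfspace, although the counts of a halfspace that encodes a solution to a hard problem are known in advance. The construction ensures that two different labelings with equal counts would yield two different solutions. For a problem with a unique solution this cannot happen.

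Throughout this section $k=d-2$.

### 3.1 The Construction

A *congruence system* has an unknown vector $a\in\mathbf Z^k$, positive integers $N_1,\dots,N_k\le N$, and constraints
$$\ell\cdot a\bmod Q\ \in A,$$
where $\ell\in\mathbf Z^k$ and $A$ is a set of residues. A *solution* is an integer vector that satisfies all constraints. It is *reduced* if $0\le a_j<N_j$ for every $j$. Let the integer $K\ge1$ bound every $\|\ell\|_1$ and every $Q$, and put
$$W=10K,\qquad R=2K^2N,\qquad T=3KR.$$

A *tick* is an odd multiple of $1/W$ in $(-T,T)$. A *gap* is an even multiple of $1/W$ in that interval. Each gap $v$ lies between the ticks $v^-=v-1/W$ and $v^+=v+1/W$. Every integer in $(-T,T)$ is a gap.

A *ruler* is specified by a *form* $\ell\in\mathbf Z^k$ and a set $S$ of integers in $[-R,R]$, its *hidden values*. Its points are $z_t=(\ell,-t)$ and $-z_t$, for all ticks $t$. It contributes these pools:

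(a) $\{z_t\}$ for the smallest tick and for the largest tick;

(b) $\{z_t,-z_t\}$ for every tick $t$;

(c) $\{z_{v^-},-z_{v^+}\}$ for every gap $v\notin S$.

The pool system of a congruence system is assembled in three steps.

1. For each $j$, take a *coordinate ruler* whose form is the unit vector $e_j$ and whose hidden values are $0,\dots,N_j-1$. Associate with it the vacuous constraint of modulus 1. For each constraint $(\ell,Q,A)$, take a ruler with form $\ell$ and hidden values $\{v:|v|\le R,\ v\bmod Q\in A\}$. These rulers are *primary*. We write $\ell_\alpha,Q_\alpha,A_\alpha$ for the data of primary ruler $\alpha$.

2. For each ordered pair of distinct primary rulers $\alpha,\beta$, take a ruler $\alpha\beta$ with form $\ell_\alpha+Q_\alpha\ell_\beta$ and hidden values $\{v:|v|\le R,\ v\bmod Q_\alpha\in A_\alpha\}$.

3. For each such pair add a *link pool*. It contains all points $z_t$ of $\alpha$, $Q_\alpha$ copies of all points $z_t$ of $\beta$, and all points $-z_t$ of $\alpha\beta$.

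Multiplying all points by $W$ makes them integral, and we leave this scaling implicit. There are $TW=60K^4N$ ticks. With $m$ primary rulers, the number of entries is
$$O(m^2K^5N).\tag{2}$$

A vector $a$ is encoded by the halfspace $f_a$ over $\mathbf R^{k+1}$ that labels $z$ with 1 when $(a,1)\cdot z>0$. On a ruler with form $\ell$, it labels $z_t$ with 1 when $t<\ell\cdot a$, and $-z_t$ with 1 when $t>\ell\cdot a$.

### 3.2 Justification of the Construction

**Lemma 7** *If $a$ is a reduced solution, the counts of $f_a$ can be written down without knowing $a$.*

**Proof:** Every form has $\|\ell\|_1\le2K^2$, so $|\ell\cdot a|\le R$. Hence $\ell\cdot a$ is a hidden value of its ruler. The counts are therefore 1 and 0 for the two pools (a), and 1 for every pool (b) or (c).

An integer $v\in(-T,T)$ has $(T+v)W/2$ ticks below it and $(T-v)W/2$ above it. So the terms involving $a$ cancel in the count of a link pool, leaving $(Q_\alpha+2)TW/2$. □

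For the next two lemmas, let $f,g$ be arbitrary halfspaces over $\mathbf R^{k+1}$ with equal counts on all pools. Represent them by the affine functions $(w,w_0)\cdot z+b$ and $(w',w_0')\cdot z+b'$. A ruler is *split* if $f$ and $g$ disagree on one of its points. On any ruler, the pools (b) give
$$\delta_t:=f(z_t)-g(z_t)=g(-z_t)-f(-z_t).\tag{3}$$

**Lemma 8** *Suppose that a ruler with form $\ell$ is split.*

1. *The numbers $w_0,w_0'$ are nonzero and have the same sign, and $\sum_t\delta_t\neq0$.*
2. *The sequences $f(z_t)$ and $g(z_t)$ each change value exactly once, at distinct hidden values $v$ and $v'$ respectively. Also $f(-z_t)=1-f(z_t)$ and $g(-z_t)=1-g(z_t)$ for all $t$.*
3. *With $u=w/w_0$ we have $|\ell\cdot u-v|\le1/W$ and $|b/w_0|\le1/W$. The same holds for $u'=w'/w_0'$, $v'$ and $b'/w_0'$.*

**Proof:** By (3) the sequences $f(z_t)$ and $g(z_t)$ differ. They are monotone, and by the pools (a) they agree at both ends. So each changes value exactly once, in the same direction, at distinct gaps $v,v'$. Thus $\delta_t$ is a nonzero constant between $v$ and $v'$, and zero elsewhere. This proves part 1.

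For a gap $e$ that is not hidden, its pool (c) and equation (3) give $\delta_{e^-}=\delta_{e^+}$. So $v$ and $v'$ are hidden.

The sequences $1-f(-z_t)$ and $1-g(-z_t)$ are monotone in the same direction as $f(z_t)$, and their difference is again $\delta_t$. This determines their values between $v$ and $v'$. Outside that interval they are equal, so monotonicity determines them there too. They therefore coincide with $f(z_t)$ and $g(z_t)$, which proves part 2.

The affine function of $f$ vanishes along $z_t$ at $t=\ell\cdot u+b/w_0$, and along $-z_t$ at $t=\ell\cdot u-b/w_0$. By part 2 both numbers lie in $[v^-,v^+]$. Their average and half their difference give part 3. The argument for $g$ is the same. □

**Lemma 9** *Suppose that $f$ and $g$ disagree on some entry. Then $u$ and $u'$ are defined, and the integer vectors $a,a'$ nearest to them are distinct solutions. For every primary ruler $\alpha$:*

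- *if $\alpha$ is split, then $\ell_\alpha\cdot a$ and $\ell_\alpha\cdot a'$ are the values $v,v'$ of lemma 8;*
- *if $\alpha$ is not split, then $\ell_\alpha\cdot a=\ell_\alpha\cdot a'$.*

*In particular, some coordinate ruler $j$ is split, and $a_j\not\equiv a'_j\pmod{N_j}$.*

**Proof:** Write $\Delta(\rho)=\sum_t\delta_t$ for a ruler $\rho$. By lemma 8, $\Delta(\rho)\neq0$ exactly when $\rho$ is split. The link pools and (3) give
$$\Delta(\alpha)+Q_\alpha\Delta(\beta)-\Delta(\alpha\beta)=0.$$
Some ruler is split, so this equation shows that some primary ruler $\beta$ is split. It then shows that for every other primary $\alpha$, either $\alpha$ or $\alpha\beta$ is split.

If a primary ruler $\alpha$ is split, let $v_\alpha$ be the value at which $f$ changes on it. Otherwise let $v_\alpha=v-Q_\alpha v_\beta$, where $v$ is the value at which $f$ changes on $\alpha\beta$. In both cases lemma 8 shows that $v_\alpha$ is an integer with
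$$v_\alpha\bmod Q_\alpha\in A_\alpha,\qquad|v_\alpha|\le(1+Q_\alpha)R,\qquad|\ell_\alpha\cdot u-v_\alpha|\le(1+Q_\alpha)/W.$$
The coordinate rulers have modulus 1, so $\|u-a\|_\infty\le2/W$ and $\|a\|_\infty\le2R$. For any primary $\alpha$ it follows that
$$|\ell_\alpha\cdot a-v_\alpha|\le(3K+1)/W<1.$$
Hence $\ell_\alpha\cdot a=v_\alpha$. Thus $a$ is a solution, and likewise $a'$. This also proves the assertion about split rulers. Applied to $\beta$, it gives $a\ne a'$.

Now suppose $\ell_\alpha\cdot a\ne\ell_\alpha\cdot a'$. Both are integers in $[-2KR,2KR]\subset(-T,T)$. Along the points $z_t$ of $\alpha$, the affine functions of $f$ and $g$ vanish within $(2K+1)/W\le0.3$ of these respective integers. Ticks are spaced at most $0.2$ apart, so some tick lies strictly between the two zeros. As $w_0,w_0'$ have the same sign, $f$ and $g$ disagree there, and $\alpha$ is split.

Finally choose $j$ with $a_j\ne a_j'$. Its coordinate ruler is split, so $a_j,a_j'$ are distinct members of $\{0,\dots,N_j-1\}$. □

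**Theorem 10** *Fix $d\ge4$, $0<\epsilon<1/2$ and $c\ge1$. Suppose an algorithm, given $\gamma$ and the description $(Z,L)$ of any $(\epsilon,\gamma)$-separating distribution $D(Z,L)$ over $\mathbf R^d$, learns halfspaces with error $\epsilon$ in time $O(\gamma^{-c})$. Then*
$$c\ge s_\infty(d-2).$$
*In particular, randomized SETH implies $c\ge d-2$.*

**Proof:** Fix $r$. Let $\varphi$ be an $r$-CNF formula on $n$ variables, with $n$ large, that has at most one satisfying assignment.

*Encoding.* Put $h=\lceil\sqrt n\,\rceil$. Divide the variables into $k\lceil n/(kh)\rceil$ blocks of size at most $h$. Give each block its own prime in $(2^h,2^{h+1})$, and assign equally many blocks to each unknown $a_j$. Let $N_j$ be the product of the primes assigned to $a_j$. Then $N_j\le2^{n/k+O(\sqrt n)}$.

For a block of size $h'$ with prime $p$, assigned to $a_j$, impose the constraint $a_j\bmod p<2^{h'}$. Read this residue in binary as an assignment to the block.

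Suppose a clause meets the blocks with primes $p_1,\dots,p_{r'}$, assigned to $a_{j_1},\dots,a_{j_{r'}}$. Put
$$Q=p_1\cdots p_{r'},\qquad\ell=\sum_i(Q/p_i)\,e_{j_i}.$$
Then $\ell\cdot a\equiv(Q/p_i)a_{j_i}\pmod{p_i}$, so $\ell\cdot a\bmod Q$ determines the residues of all these blocks. The clause is therefore a single constraint $(\ell,Q,A)$.

There are $O(n^r)$ constraints, and $K=2^{O(\sqrt n)}$. By the Chinese remainder theorem, reduced solutions correspond to satisfying assignments, and any two solutions are congruent modulo $N_j$ in each component $j$. By lemma 9, halfspaces with equal counts must therefore agree on all entries. By (2) there are $2^{n/k+o(n)}$ entries.

*Asking about the solution.* Suppose that the reduced solution $a$ exists. We show how to decide whether $a_j>v$, for given $j$ and integer $0\le v<N_j$.

Let $z$ be the point $z_{v^+}$ of coordinate ruler $j$. Add one pool with equally many copies of $z$ and $-z$, just large enough to hold at least a fraction $\frac12+\epsilon$ of all entries. The resulting system $Z$ has $P=2^{n/k+o(n)}$ entries. It has no new points, so it is $(1/P)$-decisive. The count of $f_a$ on the new pool is half the size of that pool.

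Take $L=8P^3B\,2^{\lceil c+1\rceil n}$, with $B$ as in lemma 5. This number has $O(n)$ bits. By lemma 6, $D(Z,L)$ is $(\epsilon,\gamma)$-separating for $\gamma=\epsilon^2/(2dP)$.

Run the learner on examples simulated by lemmas 5 and 7. It uses at most $2^{cn}$ of them, so the simulated run is within variation distance $2^{-n}$ of a run with target $\bar f_a$. With probability at least $2/3-2^{-n}$ the hypothesis has error at most $\epsilon$. Conditioned on the new pool, its error is then at most $\epsilon/(\frac12+\epsilon)$, a constant below $1/2$.

The alternatives $a_j>v$ and $a_j\le v$ prescribe known, complementary labels on that pool. We can thus decide between them by evaluating the hypothesis on random inputs from the pool. Repetition makes the probability of a wrong answer $O(n^{-2})$.

*Conclusion.* Binary search recovers $a$ with $O(n)$ questions. We stop every run at its time bound, and accept only if the resulting assignment satisfies $\varphi$. Hence no unsatisfiable formula is accepted. The total time is
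$$(P+\gamma^{-c})\operatorname{poly}(n)=2^{cn/k+o(n)}.$$
This holds for every $r$, so [5] gives $s_\infty\le c/k$. □

**Comment:** Each pool above is a union of at most three arithmetic progressions of points, with multiplicities. The same is true of the part of the support on which one component takes a given value. So draws from these distributions, and the conditional probabilities used in [13] and proposition 3, can be computed in time polynomial in the lengths of the numbers involved. The lower bound therefore also applies to learners that access $D$ through those operations.

**Corollary 11** *Fix integers $d\ge4$ and $\rho\ge2$, and let $c\ge\rho-1$. Consider distributions, described as mixtures of some $D(Z,L)$ and one point mass, for which all halfspaces satisfy*
$$\operatorname{tv}(F,G)\ge\tfrac12\operatorname{dis}(F,G)^\rho.$$
*If an algorithm, given such a description and $\epsilon$, learns with error $\epsilon$ in time $O(\epsilon^{-c})$, then $c\ge s_\infty(\rho-1)(d-2)$.*

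**Proof:** Take the distribution $D$ from the last proof, built for error $1/4$. Let $\lambda$ be the largest power of 2 with $\lambda^{\rho-1}\le1/(2dP)$. Let $x^*$ correspond to $z=(0,\dots,0,1)$ and a value of $s$ larger than every component in the support of $D$. Give $D$ weight $\lambda$ and $x^*$ weight $1-\lambda$.

If $F,G$ disagree at $x^*$, then $\operatorname{tv}(F,G)\ge1-\lambda\ge1/2$. Otherwise their disagreement is $\lambda\alpha$ for some $\alpha\le1$, and lemma 6 gives
$$\operatorname{tv}(F,G)\ge\lambda\alpha^2/(2dP)\ge(\lambda\alpha)^\rho.$$

Every $\bar f_a$ labels $x^*$ with 1, so examples can still be simulated. Learning the mixture with error $\lambda/4$ gives error $1/4$ under $D$, in time $O(P^{c/(\rho-1)})$. The rest of the proof of theorem 10 now gives $s_\infty\le c/((\rho-1)k)$. □

**Comment:** For $\rho=2$, a halfspace with error $\alpha$ has excess quadratic loss between $\alpha^4/4$ and $\alpha$, in every dimension. So the condition of [13, theorem 21] holds uniformly. Under randomized ETH, no algorithm for these distributions is polynomial in $1/\epsilon$ for all $d$ up to an unbounded nondecreasing function of $1/\epsilon$, because such an algorithm would have the same exponent in every fixed dimension.

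### 3.3 A Lower Bound for Statistical Queries

A statistical query [15] specifies a function of an example with values in $[0,1]$. The answer may be any number within the tolerance $\tau$ of its expectation. In this subsection the distribution is fixed in advance and the learner's computation is unrestricted.

Let $q$ be prime. For $y\in\{0,\dots,q-1\}^k$, consider the congruence system with all $N_j=q$ and one vacuous constraint, having form $y$ and modulus 1. Build its pool system with $N=q$ and $K=kq$. For each residue $e$ modulo $q$, add a *residue pool*. It contains the points $z_{v^-}$ and $-z_{v^+}$ of the constraint's ruler, for all integers $v\equiv e$ with $|v|\le R$.

Call the result $Z_y$. All the $Z_y$ have the same number $P_0$ of entries. All moduli are 1, so
$$q\le P_0=O(k^2TW)=O(k^6q^5).$$
Let $Z^{(q)}$ be the disjoint union of the $Z_y$.

Suppose $f$ changes value on the constraint's ruler at a hidden value $v$, and $f(-z_t)=1-f(z_t)$ on that ruler. Then its count on residue pool $e$ is
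$$\tfrac12(\text{size of the pool})+\operatorname{sign}(w_0)\cdot\mathbf 1[v\equiv e\bmod q].\tag{4}$$

**Lemma 12** *$Z^{(q)}$ is $1/(2P_0)$-decisive.*

**Proof:** Fix halfspaces $f,g$. Call $y$ *bad* if they disagree somewhere on $Z_y$ but have equal counts on it. If no $y$ is bad, each $Z_y$ containing a disagreement contributes at least 1 to the total difference of counts, which suffices.

Suppose $y$ is bad. Lemma 9 supplies $a,a'$ with $a-a'\not\equiv0\pmod q$. These vectors are roundings of $u,u'$, so they are the same for all bad $y$. We have $y\cdot a\equiv y\cdot a'$: by lemma 9 if the constraint's ruler is not split, and by lemmas 8 and 9 with (4) if it is. So at most a fraction $1/q$ of the vectors $y$ are bad.

Some coordinate ruler is split, and its points occur in every $Z_y$. Thus every $y$ that is not bad contributes at least 1. The total is at least $q^k/2$, and there are $q^kP_0$ entries. □

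**Theorem 13** *There is an absolute constant $c>0$ such that for every $d\ge3$ some distribution $D$ on a bounded subset of $\mathbf R^d$ has the following properties.*

1. *All halfspaces satisfy $\operatorname{tv}(F,G)\ge c\,(\operatorname{dis}(F,G)/d)^7$. So the sample complexity is polynomial in $d/\epsilon$.*
2. *For $\epsilon<c/d^6$, a learner with error $\epsilon$ that uses statistical queries of tolerance $\tau$ needs at least*
$$\frac{\tau^2}{12}\Big(\frac{c}{d\,\epsilon^{1/6}}\Big)^{d-2}$$
*queries.*

**Proof:** For each $m\ge1$ choose a prime $q=q_m\in(2^m,2^{m+1}]$. Multiply the first $k$ components of the points of $Z^{(q)}$ by $q$, which preserves decisiveness. Form $D_m=D(Z^{(q)},L)$ with $L\ge\max(8P^3,2Bq^k)$. For $a\in\{0,\dots,q-1\}^k$, the lift of $f_a$ is now defined by the linear function
$$\Lambda_a(x)=\sum_{i=1}^k\frac{a_i}q(x_{i+1}-x_1)+(x_d-x_1).$$
It satisfies $|\Lambda_a(x)|\le2d\|x\|_\infty$ and $\Lambda_a(1,\dots,1,2)=1$.

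Shrink $D_m$ about the origin until its support has $\|x\|_\infty\le2^{-m}/(8d)$. Then translate it by $o_m=2^{-m}(1,\dots,1,2)$. Let $D$ be the mixture of these parts, with weights $2^{-m}$. The parts have disjoint projections on each axis. So by (1), $\operatorname{tv}$ under $D$ is the weighted sum of its values under the parts.

*Property 1.* Let $F,G$ disagree with probability $\alpha>0$ overall and $\alpha_m$ on part $m$. Put $m_0=\lceil\log_2(2/\alpha)\rceil$. Then $\sum_{m\le m_0}2^{-m}\alpha_m\ge\alpha/2$, and $q_m\le8/\alpha$ for $m\le m_0$. Lemmas 6 and 12 and the Cauchy–Schwarz inequality give
$$\operatorname{tv}(F,G)\ge\Omega(\alpha^5/d^7)\sum_{m\le m_0}2^{-m}\alpha_m^2=\Omega(\alpha^7/d^7).$$

*Property 2.* Fix $m$ and $q=q_m$. Choose $a$ uniformly, and let the target be $F_a(x)=\mathbf 1[\Lambda_a(x-o_m)>0]$. On a part $m'\ne m$, the value $\Lambda_a(x-o_m)$ is within $2^{-m'}/4$ of $2^{-m'}-2^{-m}$. So the labels there do not depend on $a$.

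Distinct targets disagree on a coordinate ruler of every $Z_y$. Their disagreement is thus at least $2^{-m}/P_0\ge c'd^{-6}2^{-6m}$, for an absolute constant $c'>0$. Choose the largest $m$ for which this last quantity exceeds $2\epsilon$. For suitable $c$ such an $m$ exists, and $q\ge c/(d\epsilon^{1/6})$. Any hypothesis is then acceptable for at most one $a$.

It remains to show that the number $\nu$ of queries is at least $\tau^2q^k/12$. At least one query is needed because $q^k\ge3$, so we may assume $\tau\ge q^{-k}$.

By lemmas 5 and 7 and equation (4), the expectation of a query is within $q^{-k}/2\le\tau/2$ of
$$X(a)=C+q^{-k}\sum_y\theta_y(y\cdot a\bmod q).$$
Here the constant $C$ and the functions $\theta_y$ do not depend on $a$, and $|\theta_y|\le1/P_0\le1/q$. The terms for $y$ and $y'$ are independent unless these vectors are nonzero and proportional modulo $q$. That happens for at most a fraction $q^{1-k}$ of the pairs. So $X$ has variance at most $q^{-k}$.

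By Chebyshev's inequality, the mean of $X$ is a valid answer for all but $4/\tau^2$ values of $a$. Let the oracle give that answer whenever it is valid. For fixed random choices of the learner, all but $4\nu/\tau^2$ targets produce the same answers, and hence the same hypothesis. The success probability is therefore at most $(4\nu/\tau^2+1)/q^k$. For this to reach $2/3$ we need $\nu\ge\tau^2q^k/12$. □

## 4 The Discrete Boolean Domain

Over $\{0,1\}^d$ the long progressions of section 2 are unavailable. We replace them with chains of points whose probabilities decrease geometrically. First we need a hard system of linear equations whose left-hand side is injective on all 0/1 vectors.

Let $\varphi$ be a nonempty 3-CNF formula on $n$ variables. Let $\mathcal G$ be the set of functions $\{0,1\}^n\to\{0,1\}$ that depend on at most four variables, and put $U=|\mathcal G|=O(n^4)$. Introduce an unknown $y_g$ for each $g\in\mathcal G$, with these equations:

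- $y_{\mathbf 1}=1$, for the constant function $\mathbf 1$;
- $y_g=0$, whenever some clause is false at every point where $g=1$;
- $y_g+y_{g'}-y_{g+g'}=0$, whenever $g,g'$ are nonzero, have disjoint supports, and together depend on at most four variables.

A satisfying assignment $a$ gives the solution $y_g=g(a)$.

**Lemma 14** *If $\varphi$ has at most one satisfying assignment, the corresponding homogeneous system has no nonzero solution in $\{-1,0,1\}^{\mathcal G}$.*

**Proof:** Take a solution in $\{-1,0,1\}^{\mathcal G}$. For each set $S$ of at most four variables, it defines a signed measure $\mu_S$ on $\{0,1\}^S$. These measures are consistent under taking marginals. Each has total mass zero and gives every event mass $-1$, $0$ or $1$. So either $\mu_S=0$, or it has mass $+1$ at a point $\alpha_S$, mass $-1$ at another point $\beta_S$, and no other mass.

Suppose some $\mu_S$ is nonzero, and let $i$ be a variable on which $\alpha_S,\beta_S$ differ. Then $\mu_{\{i\}}\ne0$, and so $\mu_{S'}\ne0$ for every $S'$ containing $i$. For $i\in S'\subseteq S''$, consistency forces $\alpha_{S''}$ to restrict to $\alpha_{S'}$, and $\beta_{S''}$ to $\beta_{S'}$.

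Define complete assignments by $\alpha(j)=\alpha_{\{i,j\}}(j)$ and $\beta(j)=\beta_{\{i,j\}}(j)$. They differ at $i$, and they restrict to $\alpha_{S'},\beta_{S'}$ on every $S'$ containing $i$. Take $S'$ to consist of $i$ and the variables of a clause. Points violating that clause have mass zero, so $\alpha$ and $\beta$ both satisfy it. Thus $\varphi$ has two satisfying assignments, a contradiction. □

**Theorem 15** *Fix $0<\epsilon<1/2$. Consider distributions on $\{0,1\}^d$, given as lists of at most $d$ points with rational probabilities, for which all halfspaces satisfy*
$$\operatorname{tv}(F,G)\ge\operatorname{dis}(F,G)/d^2.$$
*If a polynomial-time algorithm learns halfspaces with error $\epsilon$ under all such distributions, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** Let $\varphi$ have at most one satisfying assignment, with $n$ large. We show how to find bit $j$ of that assignment $a$, if it exists.

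*The distribution.* For each $g\in\mathcal G$, make a *chain* of atoms $A_{g,h},B_{g,h},C_{g,h}$, with *levels* $h=0,\dots,n$. Each atom of level $h$ has probability $\omega2^{-h}$, where $\omega$ normalizes the total.

For two functions, the $j$-th variable and its negation, extend the chain to the levels $-h^*,\dots,-1$. Choose $h^*$ minimal such that these two chains together have probability at least $\frac12+\epsilon$. Then $2^{h^*}=O(U)$ and $1/\omega=O(U)$.

There is one input component for each of the following sets of atoms:

1. $\{A_{g,h},B_{g,h}\}$ and $\{A_{g,h},C_{g,h}\}$, for all $g,h$;
2. $\{A_{g,h},B_{g,h+1},C_{g,h+1}\}$, for all $g$ and $h<n$;
3. $\{A_{g,n}\}$, for all $g$;
4. for each equation, the set containing $A_{g,0}$ if $y_g$ has coefficient $+1$, and $B_{g,0}$ if it has coefficient $-1$.

An atom is represented by the 0/1 vector that records which sets contain it. We have $3Un\le d=\operatorname{poly}(n)$, so for large $n$ both $6U$ and $1/\omega$ are at most $d$.

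These vectors are linearly independent. Indeed, the coefficients $\xi$ of a vanishing combination sum to zero over each set. Within a chain, the sets of types 1 to 3 give
$$\xi(B_h)=\xi(C_h)=-\xi(A_h),\qquad\xi(A_h)=2\xi(A_{h+1}),\qquad\xi(A_n)=0,$$
so $\xi=0$. Hence there are at most $d$ atoms, and every labeling of them is realized by a halfspace.

*Separation.* Suppose $F-G$ is nonzero on some atom. Call $\sum D(x)(F(x)-G(x))$, summed over one of the sets above, the *discrepancy* of that set. By (1), $\operatorname{tv}(F,G)$ is at least $1/d$ times the absolute value of any discrepancy.

First suppose that $F,G$ disagree at some level $h\le0$. We claim that some set contained in the levels $h\le0$ has nonzero discrepancy. If not, types 1 and 2 show that on these levels $F-G$ takes a single value $y_g$ on the $A$ atoms of chain $g$, and the value $-y_g$ on its other atoms. Type 4 shows that $y$ solves the homogeneous system. Lemma 14 gives $y=0$, a contradiction. The nonzero discrepancy is a multiple of $\omega$, so $\operatorname{tv}(F,G)\ge\omega/d\ge1/d^2$.

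Otherwise let $h\ge1$ be the least level with a disagreement, occurring in chain $g$. Then $\operatorname{dis}(F,G)\le6U\omega2^{-h}\le d\omega2^{-h}$. Either a set of type 1 at $(g,h)$ has discrepancy at least $\omega2^{-h}$ in absolute value, or $F-G$ takes the same nonzero value on $B_{g,h}$ and $C_{g,h}$. In the latter case $\{A_{g,h-1},B_{g,h},C_{g,h}\}$ has discrepancy $\pm2\omega2^{-h}$. In both cases $\operatorname{tv}(F,G)\ge\omega2^{-h}/d\ge\operatorname{dis}(F,G)/d^2$.

*Simulation.* Let the target $F$ label $A_{g,h}$ with $g(a)$, and $B_{g,h},C_{g,h}$ with $1-g(a)$. The chains of $g$ and $1-g$ have complementary labels, so $\Pr(F=1)=1/2$.

For a component of type 1 or 2, $\Pr(x_i=1,F=1)=\omega2^{-h}$. For type 4, this probability is $\omega$ times the sum of the equation's right-hand side and its number of negative coefficients. So we know the exact joint distribution of each such component and the label, without knowing $a$. A component of type 3 equals 1 with probability at most $2^{-n}$. We simulate it by the value 0 and a fair coin for the label.

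Polynomially many simulated examples are thus within variation distance $o(1)$ of genuine ones. A hypothesis with error $\epsilon$ has conditional error at most $\epsilon/(\frac12+\epsilon)<1/2$ on the two extended chains. The two values of bit $j$ give complementary labelings of those chains, so the hypothesis reveals that bit.

Repeat to reduce the failure probability, do this for every $j$, and check the resulting assignment. This decides $\varphi$ in randomized polynomial time, and [22] gives $\mathrm{NP}=\mathrm{RP}$. □

**Comment:** The reduction knows all the Chow parameters of the target under this distribution to within $2^{-n}=2^{-d^{\Omega(1)}}$. So the problem remains hard when they are supplied to that accuracy. Given their exact values, Gaussian elimination recovers the labels of all atoms.

## 5 Conclusion and Open Problems

For fragmented data, polynomial sample complexity does not bring efficient learning with it. Under randomized SETH, exhaustive search has the best exponent for separating distributions, to within an additive 4. For statistical queries, an exponent linear in the dimension is necessary unconditionally. Under randomized ETH, an algorithm that escapes the restriction to fixed dimension in [13] must use more about the input distribution than a polynomial relation between quadratic loss and error.

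We do not know where between $d-2$ and $d+2$ the exponent of $1/\gamma$ lies. For the distributions of corollary 11, the exponent of $1/\epsilon$ lies between $(\rho-1)(d-2)$ and $\rho(d+2)$, assuming randomized SETH and counting operations as in proposition 3. It would be interesting to find the correct coefficient of $d$.

Our distributions have very strongly dependent components, and the boolean ones use exponentially small probabilities. We leave open how much of this can be given up while keeping a gap between sample complexity and runtime.
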